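\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\LS}{\operatorname{LS}}

\title{A Short Proof of Correctness for Local Clustering\\ with Few Labeled Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local clustering seeks a single cluster of a graph, starting from a few of its vertices. Shen, Lai and Li treat this as a sparse recovery problem, and deduce the asymptotic correctness of their algorithm from the convergence theory of Subspace Pursuit under perturbations. In this paper, we give a short self-contained proof that needs no convergence theory: the initial least squares fit already has a small residual, and a small residual leaves few vertices misclassified. We also observe that the two quantitative hypotheses of the original theorem cannot hold together. Our proof uses weaker hypotheses, which can. One further lemma extends the result to any restricted isometry constant bounded away from one.
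\end{abstract}

\section{Introduction}
Finding groups of closely connected vertices in a graph is a basic task in data analysis. Global methods such as spectral clustering \cite{NJW} partition the whole vertex set. When only the group around a few labeled vertices is wanted, the task is called \emph{local clustering}. It has been approached by diffusion \cite{ACL}, by network flows \cite{LR}, and by compressive sensing \cite{LM,LS}. The last approach encodes the cluster in a sparse solution of a linear system built from the graph Laplacian.

Within this framework, Shen, Lai and Li \cite{SLL} introduced the algorithm CS-LCE. Their main theorem says that the number of vertices it misclassifies is negligible compared with the size of the target cluster. Their proof first shows that an idealized sparse problem has a unique solution. It then passes to the actual problem by \cite[Theorem 2.5]{LM}, and finally rounds the solution. Most of the work lies in the quoted theorem. It restates a result of H.~Li \cite{Li} on the convergence of Subspace Pursuit \cite{DM} when both the matrix and the measurements are perturbed, under the condition $\delta_{3s}<0.4859$ found by Song, Xia and Liu \cite{SXL}. Such convergence proofs follow the coefficient error through the selection, fitting, pruning and refitting steps of every iteration. More recently, Shen and Kang \cite{SK} relaxed the bound on the perturbation from $o(n^{-1/2})$ to $o(1)$, under a different isometry assumption.

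In this paper, we follow only the residual. One inequality (Lemma \ref{greedy}) shows that it is small right after initialization, and Subspace Pursuit never accepts a larger one. This proves the main theorem of \cite{SLL} (Theorem \ref{main}) with no idealized problem, no uniqueness argument and no analysis of the iterations. The inequality is of a standard kind in greedy sparse optimization \cite{SSZ,JTD,JTK}, and our point is that it suffices here. In a separate extension (Theorem \ref{general}), we use the block structure of the Laplacian to allow large isometry constants and to cover versions of Subspace Pursuit that have no stopping test. Neither proof uses an outside result.

\section{Preliminaries}
\subsection{Graph Notations}
Let $G$ be an undirected graph with nonnegative weights on $V=[n]$, partitioned into clusters $C_1,\dots,C_k$ of sizes $n_1,\dots,n_k$. Its random walk Laplacian is $L=I-D^{-1}A$, where $A$ and $D$ are the adjacency and degree matrices. Deleting all edges between different clusters gives a graph with matrices $A^{in}$, $D^{in}$ and $L^{in}$. For $L^{in}$ to be defined, each vertex must have a neighbor in its own cluster. Directly from the definitions, $L^{in}$ is block diagonal and
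\[
L\one_V=\mathbf{0},\qquad L^{in}\one_{C_1}=\mathbf{0},
\]
where $\one_S$ is the indicator vector of $S$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and set
\[
M=L-L^{in},\qquad \eta=\|M\|.
\]
The vector $\bz_S$ agrees with $\bz$ on $S$ and vanishes elsewhere. The matrix $L_S$ consists of the columns of $L$ indexed by $S$. The set $\mathcal{L}_s(\bz)$ indexes the $s$ entries of $\bz$ of largest magnitude, with ties broken arbitrarily.

\subsection{Compressive Sensing}
A vector is $r$-sparse if it has at most $r$ nonzero entries.

\begin{definition}
The restricted isometry constant $\delta_r(\Phi)$ of a matrix $\Phi$ is the least $\delta\ge0$ such that
$(1-\delta)\|\bz\|^2\le\|\Phi\bz\|^2\le(1+\delta)\|\bz\|^2$ for every $r$-sparse $\bz$.
\end{definition}

Given $\Phi$ and $\by$, let $f(\bx)=\|\by-\Phi\bx\|^2$, and let $\LS(S)$ minimize $f$ among vectors supported in $S$. The normal equations say that
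\begin{equation}\label{normal}
\langle \by-\Phi\LS(S),\,\Phi\bz\rangle=0\qquad\text{for every $\bz$ supported in $S$.}
\end{equation}
\emph{Subspace Pursuit} \cite[Algorithm 1]{DM} with sparsity $s$ starts from $S=\mathcal{L}_s(\Phi^\top\by)$ and $\bx=\bx^{(0)}:=\LS(S)$. Each iteration has three steps.
\begin{enumerate}
\item \emph{Expand.} Put $\bg=\Phi^\top(\by-\Phi\bx)$, $J=\mathcal{L}_s(\bg)$ and $\bu=\LS(S\cup J)$.
\item \emph{Prune.} Put $S^+=\mathcal{L}_s(\bu)$ and $\bx^+=\LS(S^+)$.
\item \emph{Test.} If $f(\bx^+)>f(\bx)$, stop and return $\bx$. Otherwise replace $(S,\bx)$ by $(S^+,\bx^+)$.
\end{enumerate}
Note that $\bx^{(0)}$ is the result of the expansion step applied to $S=\emptyset$ and $\bx=\mathbf{0}$.

\subsection{Problem Statement}
Given a few seeds $\Gamma\subset C_1$, the task is to recover $C_1$. CS-LCE first selects a removal set $T$ and then produces an estimate $C_1^\#$. The main theorem of \cite{SLL}, Theorem 3 there, asserts that $|C_1\triangle C_1^\#|/|C_1|=o(1)$ as $n\to\infty$, provided that
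\begin{equation}\label{original}
T\subset C_1,\qquad \|M\|=o(n^{-1/2}),\qquad \delta_{1.8n_1}(L)=o(1).
\end{equation}
The last two hypotheses are stated in Theorem 2 of \cite{SLL}, and Theorem 3 inherits them through its proof.

\section{Local Clustering via Residual Estimates}
\subsection{The Algorithm}
CS-LCE takes a size estimate $\hat n_1\approx n_1$ and parameters $\epsilon\in(0,1)$ and $R\in[0.1,0.9]$. As in the analysis of \cite{SLL}, we fix its sparsity parameter at $\gamma=0.4$ and treat set sizes as integers.
\begin{enumerate}
\item Use a random walk from $\Gamma$ to select a set $T$ of $0.4(1+\epsilon)\hat n_1$ vertices.
\item Run $m$ iterations of Subspace Pursuit with $\Phi=L_{V\setminus T}$, $\by=L\one_{V\setminus T}$ and $s=0.6\hat n_1$. Call the output $\bx^\#$.
\item Return $C_1^\#=T\cup\{i:x_i^\#>R\}$.
\end{enumerate}
In \cite{SLL} one takes $m=O(\log n)$, and we allow any $m\ge0$. The rule that selects $T$ plays no role, since $T\subset C_1$ is a hypothesis.

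Write $K=C_1\setminus T$. From now on we assume
\begin{equation}\label{standing}
T\subset C_1,\qquad |K|\le s\le 0.9n_1 .
\end{equation}
The two inequalities only express $\hat n_1\approx n_1$. They hold whenever $n_1/(1+0.4\epsilon)\le\hat n_1\le1.5n_1$, and in particular for the value $s=0.6n_1$ analyzed in \cite{SLL}. We extend vectors indexed by $V\setminus T$ by zero on $T$, so that $\Phi\bz=L\bz$, and we put
\[
\bx^*=\one_K,\qquad \delta=\delta_{2s}(\Phi)\le\delta_{1.8n_1}(L),\qquad \rho=\frac{2\delta}{1+\delta}.
\]

\subsection{Theoretical Analysis}
We first bound the residual after an expansion step. The argument is the usual comparison of restricted smoothness with restricted strong convexity; see \cite{SSZ} and \cite[Section 5]{JTK}. The comparison of $\|\bg_J\|$ with $\|\bg_K\|$ at initialization already appears in \cite{DM}.

\begin{lemma}\label{greedy}
Suppose $\delta<1$, $|S|\le s$ and $\bx=\LS(S)$. Then the expansion step gives
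\[
f(\bu)\le\rho f(\bx)+f(\bx^*).
\]
\end{lemma}

\begin{proof}
We use the identity $f(\bx+\bz)=f(\bx)-2\langle\bg,\bz\rangle+\|\Phi\bz\|^2$ twice. For $\bz=\bg_J/(1+\delta)$, the vector $\bx+\bz$ is supported in $S\cup J$, so
\[
f(\bu)\le f(\bx+\bz)\le f(\bx)-\frac{\|\bg_J\|^2}{1+\delta}.
\]
Next take $\bz=\bx^*-\bx$, which is supported in $S\cup K$. We have $\bg_S=\mathbf{0}$ by (\ref{normal}), and $|K|\le s$, so $\|\bg_{S\cup K}\|=\|\bg_K\|\le\|\bg_J\|$. Hence
\[
f(\bx^*)\ge f(\bx)-2\|\bg_J\|\,\|\bz\|+(1-\delta)\|\bz\|^2\ge f(\bx)-\frac{\|\bg_J\|^2}{1-\delta}.
\]
Eliminating $\|\bg_J\|^2$ gives $f(\bu)\le\rho f(\bx)+(1-\rho)f(\bx^*)$.
\end{proof}

The case $S=\emptyset$ is all that the main theorem needs.

\begin{theorem}\label{main}
Assume (\ref{standing}), $\delta<1$ and $\eta\le1$. Then for every $m\ge0$,
\[
\frac{|C_1\triangle C_1^\#|}{|C_1|}\le\frac{400\,(6\delta+\eta^2)}{1-\delta}.
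\]
This is $o(1)$ whenever $\delta=o(1)$ and $\eta=o(1)$, and in particular under (\ref{original}).
\end{theorem}

\begin{proof}
The residual of $\bx^*$ is $\be:=\by-\Phi\bx^*=L\one_{V\setminus C_1}=-L\one_{C_1}=-M\one_{C_1}$. Therefore
\begin{equation}\label{sizes}
f(\bx^*)=\|\be\|^2\le\eta^2n_1,\qquad f(\mathbf{0})=\|\Phi\bx^*+\be\|^2\le(\sqrt2+1)^2n_1\le6n_1 .
\end{equation}
Lemma \ref{greedy} with $S=\emptyset$ now gives
\begin{equation}\label{initial}
f(\bx^{(0)})\le(6\rho+\eta^2)\,n_1 .
\end{equation}
Every $i\in C_1\triangle C_1^\#$ lies outside $T$ and has $|x_i^\#-x_i^*|\ge\min\{R,1-R\}\ge0.1$. Since $\bx^\#-\bx^*$ is $2s$-sparse,
\begin{equation}\label{rounding}
|C_1\triangle C_1^\#|\le100\,\|\bx^\#-\bx^*\|^2\le\frac{100}{1-\delta}\|\Phi\bx^\#-\Phi\bx^*\|^2\le\frac{200}{1-\delta}\big(f(\bx^\#)+f(\bx^*)\big).
\end{equation}
The test step ensures $f(\bx^\#)\le f(\bx^{(0)})$. Insert (\ref{sizes}) and (\ref{initial}) into (\ref{rounding}), and use $\rho\le2\delta$.
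\end{proof}

This completes the proof of the main theorem of \cite{SLL}. The first inequality in (\ref{rounding}) is the rounding count used in \cite{LM,SLL}. The other two also recover the estimate $\|\bx^\#-\bx^*\|=o(\sqrt{n_1})$ of \cite[Theorem 2]{SLL}.

\begin{remark}\label{vacuous}
Read literally, the hypotheses (\ref{original}) are incompatible. The vector $\one_{C_1}$ is $n_1$-sparse and $\|L\one_{C_1}\|\le\eta\|\one_{C_1}\|$, so $\delta_{1.8n_1}(L)\ge1-\eta^2$. Our proof makes no use of this contradiction. It imposes the isometry condition only on the sensing matrix $L_{V\setminus T}$, for which $\one_{C_1}$ is not a test vector. Section \ref{examples} shows that the weaker hypotheses can be met.
\end{remark}

\subsection{Extension to Large Isometry Constants}
This subsection is not needed for Theorem \ref{main}. It removes both the smallness of $\delta$ and the reliance on the test step. Fix $\delta_0\in(0,1)$ and assume $\delta\le\delta_0$ and $\eta\le1$. Implied constants below depend only on $\delta_0$.

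For general matrices, Jain, Tewari and Kar \cite{JTK} handle large constants by taking $s$ much larger than the true sparsity. That is unnecessary here. Since $L$ is nearly block diagonal, least squares puts almost no weight outside $C_1$, and so pruning discards almost nothing.

\begin{lemma}\label{prune}
The pruning step satisfies $f(\bx^+)\le f(\bu_{S^+})\le f(\bu)+O(\eta^2n_1)$.
\end{lemma}

\begin{proof}
Let $\bd=\bx^*-\bu_K$ and $\bw=\bu-\bu_K$. These vectors are $2s$-sparse, with $\bd$ supported inside $C_1$ and $\bw$ outside. As $\Phi\bu$ is an orthogonal projection of $\by$, we have $(1-\delta)\|\bu\|^2\le\|\by\|^2\le6n_1$, so $\|\bd\|=O(\sqrt{n_1})$.

Because $L^{in}$ is block diagonal, $L\bw=M\bw$ on $C_1$ and $L\bd=M\bd$ off $C_1$. Splitting the inner product over these two sets gives
\[
\langle L\bw,L\bd\rangle\le\|M\bw\|\,\|L\bd\|+\|L\bw\|\,\|M\bd\|\le2\sqrt2\,\eta\,\|\bw\|\,\|\bd\|.
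\]
By (\ref{normal}), the residual $\by-L\bu=\be+L\bd-L\bw$ is orthogonal to $L\bw$. Together with (\ref{sizes}), this yields
\[
(1-\delta)\|\bw\|^2\le\|L\bw\|^2=\langle L\bw,\be\rangle+\langle L\bw,L\bd\rangle\le O(\eta\sqrt{n_1})\,\|\bw\|,
\]
so $\|\bw\|^2=O(\eta^2n_1)$. Finally, as in \cite{NT}, $\bu_{S^+}$ is a best $s$-sparse approximation of $\bu$, so $\|\bu-\bu_{S^+}\|\le\|\bu-\bu_K\|=\|\bw\|$. Using (\ref{normal}) again,
\[
f(\bx^+)\le f(\bu_{S^+})=f(\bu)+\|\Phi(\bu-\bu_{S^+})\|^2\le f(\bu)+2\|\bw\|^2.\qedhere
\]
\end{proof}

The two lemmas together make each iteration a contraction, up to a small error.

\begin{theorem}\label{general}
Assume (\ref{standing}), $\delta\le\delta_0<1$ and $\eta\le1$. Then, with or without the test step,
\[
\frac{|C_1\triangle C_1^\#|}{|C_1|}=O(\rho^{m+1}+\eta^2).
\]
In particular, if $\eta=o(n_1^{-1/2})$ and $m\ge2\log n/\log\frac{1+\delta_0}{2\delta_0}$, then $C_1^\#=C_1$ for all large $n$.
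\end{theorem}

\begin{proof}
By Lemmas \ref{greedy} and \ref{prune} and (\ref{sizes}), every iteration satisfies $f(\bx^+)\le\rho f(\bx)+c\eta^2n_1$ with $c=c(\delta_0)$. If all $m$ iterations are accepted, then
\[
f(\bx^\#)\le\rho^mf(\bx^{(0)})+\frac{c\eta^2n_1}{1-\rho}.
\]
If the test stops the algorithm, then $f(\bx^\#)<f(\bx^+)\le\rho f(\bx^\#)+c\eta^2n_1$, and the same bound follows. Now apply (\ref{initial}) and (\ref{rounding}), neither of which used the test. In the last assertion, the number of errors is $O(n_1n^{-2}+n_1\eta^2)=o(1)$, so it is eventually zero.
\end{proof}

\begin{remark}
The version of Subspace Pursuit printed in \cite{LM} omits the test and also takes $\bx^+=\bu_{S^+}$ without refitting. Then $\bg_S$ need not vanish, but $\|\bg_{S\cup K}\|^2\le2\|\bg_J\|^2$ still holds. The proof of Lemma \ref{greedy} thus gives the factor $(1+\rho)/2$ in place of $\rho$. Since (\ref{initial}) and Lemma \ref{prune} are unchanged, the relative error is $O\big(\rho\,(\frac{1+\rho}{2})^m+\eta^2\big)$. So the $o(1)$ conclusion of Theorem \ref{main} holds for this version too, for every $m$.
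\end{remark}

\section{Examples}\label{examples}
In view of Remark \ref{vacuous}, we check that our hypotheses can be satisfied. In both examples the graph is unweighted, $n_1\to\infty$ and $s=0.6n_1$.

\paragraph{A Core with Pendant Vertices.}
Let $T$ be a clique on $n_1/2$ vertices, and form $C_1$ by attaching one pendant vertex to each of them. Let $C_2$ be a separate clique on $n_2=n_1^2$ vertices, so that $\eta=0$. If $\bz$ is $2s$-sparse and vanishes on $T$, then by Cauchy--Schwarz
\[
\|L\bz-\bz\|^2=\|D^{-1}A\bz\|^2\le\Big(\frac{4}{n_1^2}+\frac{2s\,n_2}{(n_2-1)^2}\Big)\|\bz\|^2=o(1)\|\bz\|^2 .
\]
Thus $\delta=o(1)$, and the bound of Theorem \ref{main} tends to zero.

\paragraph{Loosely Joined Cliques.}
Let every cluster be a clique, with $n_i\ge2n_1$ for $i\ge2$. Suppose each vertex has at most $q=o(n_1)$ neighbors in other clusters, and let $T\subset C_1$ have at least $0.4n_1$ elements. The matrix $(D^{in})^{-1}A^{in}$ is symmetric and stochastic, so
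\[
\eta=\big\|D^{-1}\big((D-D^{in})(D^{in})^{-1}A^{in}-(A-A^{in})\big)\big\|\le\frac{2q}{n_1-1}=o(1).
\]
On $C_i$, the matrix $L^{in}$ subtracts the mean and multiplies by $n_i/(n_i-1)$. A $2s$-sparse vector $\bz$ that vanishes on $T$ is supported on at most $60\%$ of each cluster. By Cauchy--Schwarz,
\[
0.4\|\bz\|^2\le\|L^{in}\bz\|^2\le(1+o(1))\|\bz\|^2,
\]
and hence $\delta\le0.6+o(1)$. With $m$ a sufficiently large multiple of $\log n$, Theorem \ref{general} gives a vanishing relative error, and exact recovery if $q=o(\sqrt{n_1})$. When $n_2=2n_1$, the indicator of $1.8n_1$ vertices of $C_2$ shows that $\delta_{3s}(\Phi)\ge0.9-o(1)$. This case is therefore outside the range of \cite[Theorem 2.5]{LM}.

\section{Conclusions}
The correctness theorem of Shen, Lai and Li follows from one residual inequality applied to the initialization of Subspace Pursuit. A second estimate, based on the block structure of the Laplacian, extends it to every isometry constant bounded away from one. As in \cite{SLL}, the inclusion $T\subset C_1$ remains a hypothesis. When $\eta=o(1)$, our isometry condition also still excludes a second cluster with at most $2s$ vertices. Treating clusters of equal size would be a natural next step.

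\begin{thebibliography}{99}

\bibitem{ACL} R.~Andersen, F.~Chung and K.~Lang. Local graph partitioning using PageRank vectors. In \emph{FOCS}, 2006.

\bibitem{DM} W.~Dai and O.~Milenkovic. Subspace pursuit for compressive sensing signal reconstruction. \emph{IEEE Trans. Inform. Theory}, 55(5):2230--2249, 2009. arXiv:0803.0811.

\bibitem{JTD} P.~Jain, A.~Tewari and I.~S. Dhillon. Orthogonal matching pursuit with replacement. In \emph{NIPS}, 2011. arXiv:1106.2774.

\bibitem{JTK} P.~Jain, A.~Tewari and P.~Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In \emph{NIPS}, 2014. arXiv:1410.5137.

\bibitem{LM} M.-J. Lai and D.~Mckenzie. Compressive sensing for cut improvement and local clustering. \emph{SIAM J. Math. Data Sci.}, 2(2):368--395, 2020. arXiv:1808.05780.

\bibitem{LS} M.-J. Lai and Z.~Shen. A compressed sensing based least squares approach to semi-supervised local cluster extraction. arXiv:2202.02904, 2022.

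\bibitem{LR} K.~Lang and S.~Rao. A flow-based method for improving the expansion or conductance of graph cuts. In \emph{IPCO}, 2004.

\bibitem{Li} H.~Li. Improved analysis of SP and CoSaMP under total perturbations. \emph{EURASIP J. Adv. Signal Process.}, 2016:112, 2016.

\bibitem{NT} D.~Needell and J.~A. Tropp. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. \emph{Appl. Comput. Harmon. Anal.}, 26(3):301--321, 2009.

\bibitem{NJW} A.~Y. Ng, M.~I. Jordan and Y.~Weiss. On spectral clustering: Analysis and an algorithm. In \emph{NIPS}, 2001.

\bibitem{SSZ} S.~Shalev-Shwartz, N.~Srebro and T.~Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM J. Optim.}, 20(6):2807--2832, 2010.

\bibitem{SK} Z.~Shen and S.~H. Kang. Advancing local clustering on graphs via compressive sensing: Semi-supervised and unsupervised methods. In \emph{TAG-DS 2025}, PMLR 321:126--146, 2026. arXiv:2504.19419.

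\bibitem{SLL} Z.~Shen, M.-J. Lai and S.~Li. Graph-based semi-supervised local clustering with few labeled nodes. In \emph{IJCAI}, 2023. arXiv:2211.11114.

\bibitem{SXL} C.-B. Song, S.-T. Xia and X.-J. Liu. Improved analyses for SP and CoSaMP algorithms in terms of restricted isometry constants. arXiv:1309.6073, 2013.

\end{thebibliography}
\end{document}
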